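# Optimal interleaving constants for density complexes built from the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlsson and Carlsson approximate a Gaussian kernel density estimator $f$ from below by a max of Gaussians $g$. They obtain complexes whose persistent homology is additively accurate, provided that $g\ge sf$ is enforced on an entire superlevel set. In high dimensions they enforce it only at data points, and we determine what this costs. For weights of total mass one and no density cutoff, we prove that $g\ge (sf)^{2+\sqrt2}$ everywhere, in every dimension. On the scale of $-\log f$, their alpha complex is interleaved with the superlevel sets with factor $2+\sqrt2$, and their reweighted complex with factor $1+(1+\sqrt2)/\sqrt3$. We construct high-dimensional data sets showing that both factors are optimal.

## 1 Introduction

Consider a data set $\mathcal D=\{x_1,\dots,x_N\}\subset\mathbb R^m$, with repetitions allowed, and its kernel density estimator

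$$f(x)=\sum_{i=1}^N a_i e^{-\|x-x_i\|^2/2h^2},\qquad a_i>0,\quad \sum_i a_i=1 .$$

Write $\mathcal L(a)=f^{-1}[e^{-a},\infty)$. Carlsson and Carlsson [5] model this filtration in three steps:

1. Given $0<s<1$ and a reference set $\mathcal A$, select Gaussians tangent to $f$ from below at points of $\mathcal A$, until their maximum $g$ satisfies $g\ge sf$ on $\mathcal A$.
2. Form the alpha complex $X=\mathrm{DensAlpha}(f,\mathcal A,s)$ of the power diagram of $-\log g$.
3. Reweight the simplices using $f$ in place of $g$. This gives $Y=\mathrm{SubDens}(f,\mathcal A,s)$ and a cheaper variant $W=\mathrm{DensWit}(f,\mathcal A,s)$.

Their main theorem says that if $\mathcal A$ is a whole superlevel set, then $X$ and $Y$ follow the homology of $\mathcal L$ up to that level with an additive delay of $\epsilon=-\log s$. Such a reference set is impractical in high dimensions, so their experiments there use

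$$\mathcal A=\mathcal D_{\ge d_0}=\{x_i: f(x_i)\ge d_0\}.$$

This gives at most $N$ vertices, but the theorem no longer applies. The danger is that $f$ can be much larger away from the data than on it, as happens at ghost modes [7].

We ask how much of the theorem extends to this reference set. The answer involves two constants,

$$C_X=2+\sqrt2\approx3.414,\qquad C_Y=1+\frac{1+\sqrt2}{\sqrt3}\approx2.394 .$$

For $a\ge0$ with $e^{-a}>\sqrt{d_0}$, put $a^+=\epsilon-\log(e^{-a}-\sqrt{d_0})$. When $d_0=0$ this is $a+\epsilon$.

**Theorem A.** *Let $\mathcal A=\mathcal D_{\ge d_0}$ with $d_0\ge0$. In every dimension,*

$$\big(s\,(f-\sqrt{d_0})_+\big)^{2+\sqrt2}\le g\le f\quad\text{on }\mathbb R^m .$$

*For $a\ge 0$ with $e^{-a}>\sqrt{d_0}$ there are interleavings*

$$H_*(X(a))\to H_*(\mathcal L(a))\to H_*(X(C_Xa^+)),$$
$$H_*(Y(a))\to H_*(\mathcal L(a))\to H_*(Y(C_Ya^+)),$$

*and inclusions $Y(a)\subset W(a)\subset Y(C_Ya^+)$.*

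Neither interleaving constant can be lowered, even at the price of an arbitrary additive term. Set

$$C_k=1+\theta+\sqrt{1+\theta^2},\qquad \theta=\frac{k+1}{k+2}.$$

These numbers increase from $C_0=(3+\sqrt5)/2$ to $C_X$.

**Theorem B.** *Fix $0<s<1$ and $C'\ge0$, and take $\mathcal A=\mathcal D$.*

1. *For each $k\ge0$ and $1\le C<C_k$, there is a data set for which $X$ is not interleaved with $\mathcal L$ with delay $Ca+C'$ in degree $k$.*
2. *For each $1\le C<C_Y$, there is a data set for which neither $Y$ nor $W$ is interleaved with $\mathcal L$ with delay $Ca+C'$ in degree zero.*

*The data may be taken equally weighted. The dimension and bandwidth depend on the parameters.*

The exponent $2+\sqrt2$ in the pointwise inequality is therefore also optimal. Since $C_Y<C_0$, the reweighting in step 3 strictly improves the dimension-free factor in every homological degree. Our examples fail at level $a$ in dimension $O(a\log a)$, and Proposition 3.1 shows that dimension of order $a/\log a$ is needed for any factor above 2.

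The closest earlier results concern the $k$-distance. Guibas, Mérigot and Morozov [8] keep only the barycenters witnessed by data points and lose a constant factor. Buchet, Chazal, Oudot and Sheehy [4] improved that factor to $\sqrt6$, which is $6$ on the squared scale corresponding to $-\log f$. (The number $2+\sqrt2$ occurs in [8] for unsquared distances, and the agreement with $C_X$ is accidental.) Phillips, Wang and Zheng [9] obtain constant factors for the Gaussian kernel distance $\sqrt{\mathrm{const}-2f}$, which does not give relative control of small densities. These arguments rest on the triangle inequality, which in our setting gives $3+2\sqrt2$ (Remark 3.1). We know of no earlier guarantee for the complexes of [5] with this reference set. The later paper [6] uses random sampling instead, which we do not treat.

Theorem A is proved in Section 3, and the examples are built in Section 4.

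## 2 Notation and preliminaries

We recall the constructions of [5]. Throughout, $T=1/2h^2$, $F=-\log f$, and homology is taken over a field.

### 2.1 Gaussian fits

Let $\mu=(a_i)$, and let $\mu^x$ be the probability vector proportional to $a_ie^{-T\|x-x_i\|^2}$. For a probability vector $\rho$, define

$$\Phi(\rho,x)=\mathrm{KL}(\rho\,\|\,\mu)+T\sum_i\rho_i\|x-x_i\|^2,$$

where $\mathrm{KL}$ is relative entropy. Substitution gives the Gibbs variational principle

$$\Phi(\rho,x)=F(x)+\mathrm{KL}(\rho\,\|\,\mu^x)\ge F(x).\tag{1}$$

Thus $e^{-\Phi(\mu^y,\cdot)}$ is a Gaussian of scale $h$ that lies below $f$ and touches it at $y$. It is the function $\mathrm{GaussFit}(f,y)$ of [5, Lemma 3.1], and its center is $\sum_i\mu^y_ix_i$.

Algorithm 1 of [5] starts from $g=0$. While some $y\in\mathcal A$ has $g(y)<sf(y)$, it replaces $g$ by $\max(g,\mathrm{GaussFit}(f,y))$. Our results hold for any order of selection. If the selected reference points are $y_j$, then

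$$w=-\log g=\min_jw_j,\qquad w_j(x)=\Phi(\mu^{y_j},x)=\alpha_j+T\|x-z_j\|^2,\quad\alpha_j\ge0 .$$

We call the indices $j$ landmarks. We have $w\ge F$ everywhere and $w\le F+\epsilon$ on $\mathcal A$. The function $\sqrt{w/T}$ is 1-Lipschitz.

### 2.2 The three complexes

The power cell $V_j=\{w_j=w\}$ is convex and contains $y_j$. Put $V_\sigma=\bigcap_{j\in\sigma}V_j$. When this is nonempty, let $q_\sigma$ minimize $w$ on it. Equivalently, $q_\sigma$ is the point of $V_\sigma$ nearest to $z_j$, for any $j\in\sigma$.

Let $\phi$ map the nerve of the cells to $\mathbb R^m$, linearly on the barycentric subdivision, sending the barycenter of $\sigma$ to $q_\sigma$. The three filtrations of the nerve are

$$\begin{aligned}
X(a)&=\{\sigma:w(q_\sigma)\le a\},\\
Y(a)&=\{\sigma:\phi(|\sigma|)\subset\mathcal L(a)\},\\
W(a)&=\{\sigma:q_\tau\in\mathcal L(a)\text{ for all nonempty }\tau\subset\sigma\}.
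\end{aligned}$$

They satisfy $X(a)\subset Y(a)\subset W(a)$. By the nerve theorem for closed convex covers [1, Theorem 3.1], the map $\phi:|X(a)|\to\{w\le a\}$ is a homotopy equivalence.

### 2.3 Interleavings

**Definition 2.1.** Let $\varphi$ be increasing on an interval, with $\varphi(a)\ge a$. A filtered complex $K$ is *interleaved with $\mathcal L$ with delay $\varphi$* if there are maps

$$H_*(K(a))\to H_*(\mathcal L(a)),\qquad H_*(\mathcal L(a))\to H_*(K(\varphi(a)))$$

that commute with the persistence maps, and whose two compositions are persistence maps. The first is required for all $a$, and the second on the domain of $\varphi$.

This is the form of interleaving in [5], where $\varphi(a)=a+\epsilon$. For $a\le b$ it implies

$$\operatorname{rank}\big(H_k(K(a))\to H_k(K(\varphi(b)))\big)\le\operatorname{rank}\big(H_k(\mathcal L(a))\to H_k(\mathcal L(b))\big).\tag{2}$$

## 3 Interleaving bounds

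In this section we rescale space so that $T=1$, and assume $e^{-a}>\sqrt{d_0}$.

### 3.1 The max of Gaussians away from the data

**Lemma 3.1.** *Let $\nu$ be a probability vector supported on $\mathcal A$, let $x\in\mathbb R^m$, and put $v=\sum_i\nu_ix_i-x$. Then*

$$w(x)\le(2+\sqrt2)\big(\Phi(\nu,x)+\epsilon\big)-2\|v\|^2 .$$

*Proof.* Translate so that $x=0$. For each $x_i\in\mathcal A$, choose a landmark with $w_j(x_i)\le F(x_i)+\epsilon$, and write it as $w_j=\Phi(\rho^i,\cdot)$. Draw an index $I$ from $\nu$, and then an index $J$ from $\rho^I$. Put $y=x_I$, $u=x_J$, and

$$\kappa=\mathrm{KL}(\nu\|\mu),\qquad A=\mathbb E\,\mathrm{KL}(\rho^I\|\mu),\qquad P=\mathbb E\|y\|^2,$$
$$R=\mathbb E\|u\|^2,\qquad B=\mathbb E\langle y,u\rangle,\qquad G=\mathbb E\big\|\mathbb E[y\mid J]\big\|^2 .$$

Let $t=\Phi(\nu,0)+\epsilon=\kappa+P+\epsilon$. Evaluating the random landmark at $0$ and at $y$ gives

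$$w(0)\le A+R,\qquad A+P+R-2B\le\mathbb EF(y)+\epsilon .\tag{3}$$

We bound $\mathbb EF(y)$ twice using (1). First, $\mathbb EF(y)\le\mathbb E\Phi(\nu,y)=\kappa+2P-2\|v\|^2$. By (3),

$$w(0)\le t+2B-2\|v\|^2.\tag{4}$$

Second, let $\nu^J$ be the conditional law of $I$ given $J$. Testing against it is the familiar device of drawing a second sample from a posterior. If $\iota$ is the mutual information of $I$ and $J$, then

$$\mathbb E\,\mathrm{KL}(\nu^J\|\mu)=\kappa+\iota,\qquad A=\iota+\mathrm{KL}(\operatorname{law}(J)\,\|\,\mu)\ge\iota .$$

Two copies of $y$ that are independent given $J$ have mean squared distance $2P-2G$. Hence

$$\mathbb EF(y)\le\mathbb E\Phi(\nu^J,y)\le\kappa+A+2P-2G.$$

The term $A$ now cancels in (3), leaving $R+2G\le t+2B$.

By Cauchy–Schwarz, $B=\mathbb E\langle\mathbb E[y\mid J],u\rangle\le\sqrt{RG}$. Therefore

$$2\sqrt2B\le R+2G\le t+2B,$$

so $2B\le(1+\sqrt2)t$. Substituting in (4) completes the proof. ∎

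**Remark 3.1.** The first bound on $\mathbb EF(y)$ and the triangle inequality give only $\sqrt{w(0)}\le\sqrt{2t}+\sqrt t$, which is the factor $3+2\sqrt2$. The second bound says that data points sharing an attractor also contribute density to one another.

For a set $S$ of data points, let $f_S$ be the corresponding part of the sum $f$.

**Lemma 3.2.** *For all $x$,*

$$f_S(x)^2\le\sum_{i\in S}a_if_S(x_i).\tag{5}$$

*For each $x\in\mathcal L(a)$, some $\nu$ supported on $\mathcal A$ satisfies $\Phi(\nu,x)\le a^+-\epsilon$.*

*Proof.* Inequality (5) is Cauchy–Schwarz for the Gaussian kernel, which is positive definite and equals one on the diagonal. Applied to $S=\mathcal D\setminus\mathcal A$, it gives $f_{\mathcal A}\ge f-\sqrt{d_0}$. Let $\nu$ be $\mu^x$ conditioned on $\mathcal A$. Then (1) gives $\Phi(\nu,x)=-\log f_{\mathcal A}(x)\le a^+-\epsilon$. ∎

**Example 3.1.** The square root is necessary. For $N$ equally weighted orthogonal vectors of squared length $a$, we have $f(0)=e^{-a}$ and $f(x_i)<d_0:=e^{-2a}+1/N$. The reference set is empty, although $f(0)/\sqrt{d_0}\to1$ as $N\to\infty$.

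### 3.2 The reweighted complex

The negative term in Lemma 3.1 produces the second constant.

**Lemma 3.3.** *Let $x\in V_\sigma\cap\mathcal L(a)$. If $q$ lies on a segment from $x$ to a point of $\phi(|\sigma|)$, then $F(q)\le C_Ya^+-\epsilon/3$.*

*Proof.* The point $q$ is a convex combination of $x,q_{\tau_0},\dots,q_{\tau_l}$ for some flag $\tau_0\subset\dots\subset\tau_l\subset\sigma$. Choose $j\in\tau_0$. We claim that

$$w_j(q)+\|q-x\|^2\le w_j(x)=w(x).$$

This holds at $x$. It holds at each $q_{\tau_i}$, because that point is the projection of $z_j$ onto a convex set containing $x$. The left side is convex in $q$, so the claim follows.

Take $\nu$ from Lemma 3.2 and $v$ as in Lemma 3.1, and put $r=\|q-x\|$. Then

$$F(q)\le w_j(q)\le C_Xa^+-2\|v\|^2-r^2,$$
$$F(q)\le\Phi(\nu,q)\le a^+-\epsilon+2\|v\|r+r^2 .$$

Average these with weights $\lambda=1/\sqrt3$ and $1-\lambda$:

$$F(q)\le C_Ya^+-(1-\lambda)\epsilon-\big(2\lambda\|v\|^2-2(1-\lambda)\|v\|r+(2\lambda-1)r^2\big).$$

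The last bracket is a square, since $(1-\lambda)^2=2\lambda(2\lambda-1)$. Finally, $1-\lambda>1/3$. ∎

*Proof of Theorem A.* Lemmas 3.1 and 3.2 give $w\le C_Xa^+$ on $\mathcal L(a)$. Taking $a=F(x)$ yields the pointwise inequality. The inclusions

$$\{w\le a\}\subset\mathcal L(a)\subset\{w\le C_Xa^+\}$$

and the nerve theorem give the interleaving for $X$.

For $Y$, consider the strong witness complex $Z(a)=\{\sigma:V_\sigma\cap\mathcal L(a)\ne\emptyset\}$. The definitions and Lemma 3.3 give

$$Y(a)\subset W(a)\subset Z(a)\subset Y(C_Ya^+).$$

As $\delta\downarrow0$, the compact sets

$$\{x\in\mathcal L(a):w_j(x)\le w(x)+\delta\text{ for all }j\in\sigma\}$$

decrease to $V_\sigma\cap\mathcal L(a)$. For small $\delta$ they are therefore empty unless $\sigma\in Z(a)$, and otherwise lie in any prescribed neighborhood of $V_\sigma\cap\mathcal L(a)$.

It follows that barycentric coordinates proportional to $(\delta+w-w_j)_+$ define a map $\psi:\mathcal L(a)\to|Z(a)|$. Its homotopy class does not depend on the small number $\delta$, so the induced maps commute with the persistence maps. We show that $\phi$ and $\psi$ give the interleaving.

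If $\psi(x)$ has support $\sigma$, then $x$ is as close as we wish to a point of $V_\sigma\cap\mathcal L(a)$. By Lemma 3.3 and uniform continuity of $F$ on compact sets, the segment from $x$ to $\phi\psi(x)$ lies in $\mathcal L(C_Ya^+)$ for small $\delta$. Hence $\phi\psi$ is homotopic to the inclusion there.

For the other composition, take a simplex $\tau_0\subset\dots\subset\tau_l$ of the barycentric subdivision of $Y(a)$. The map $\phi$ sends it into $V_{\tau_0}$. Both $\psi\phi$ and the inclusion thus send it into the open star of $\tau_0$ in $|Z(a)|$. These stars are contractible, and they can only shrink on passing to a face of the flag. By the carrier lemma [2, Lemma 10.1], the two maps are homotopic. ∎

### 3.3 Fixed dimension

**Proposition 3.1.** *In dimension $m$, both $X$ and $Y$ are interleaved with $\mathcal L$ with delay*

$$\varphi(a)=2a^++2m\log\big(1+4\sqrt{a^++1}\big)+3 .$$

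*Proof.* Let $x\in\mathcal L(a)$ and $b=a^+-\epsilon$, so that $f_{\mathcal A}(x)\ge e^{-b}$. Data outside the ball of radius $r=\sqrt{b+1}$ about $x$ contribute at most $e^{-b-1}$. Cover that ball by at most $(1+4r)^m$ balls of radius $1/2$. Within each, $\sum a_i/f(x_i)\le e$. Therefore some $y\in\mathcal A$ satisfies

$$f(y)e^{-\|x-y\|^2}\ge(1-e^{-1})e^{-b-1}(1+4r)^{-m}.$$

Since $\sqrt w$ is 1-Lipschitz, $w(x)\le2(F(y)+\epsilon+\|x-y\|^2)\le\varphi(a)-0.05$. Now repeat the proof of Theorem A, using the bound $F(q)\le w(x)$ from the proof of Lemma 3.3. ∎

## 4 Higher dimensional examples

We now prove Theorem B, with $\mathcal A=\mathcal D$. Fix a small $\delta>0$ and let $T\to\infty$. Constants in $O(\delta^l)$ depend at most on $k$. Other implicit constants may depend on $\delta$ and $s$, but not on $T$. Write $\bar F=F/T$, $\bar w=w/T$ and $\bar w_j=w_j/T$.

A data point $p$ has *cost* $\omega$ if its weight is within a bounded factor of $e^{-T\omega}$. Its *power* is then

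$$\ell_p(x)=\omega+\|x-p\|^2.$$

Our total masses are bounded above and below, so normalization does not change costs. Neither does rounding the weights to rationals, after which repeating points makes all weights equal.

### 4.1 Decoys

In each example, the 4-neighborhood of the data lies in a ball $\mathcal B$ about the origin whose radius is independent of $T$. We say that $p$ *dominates* at $y$ if it supplies a fraction $1-O(1/T)$ of $f(y)$.

**Lemma 4.1.** *If $p$ dominates at the reference point $y_j$, then $z_j=p+O(1/T)$, and $\bar w_j=\ell_p+O(1/T)$ uniformly on $\mathcal B$.*

*Proof.* The center $z_j$ is the mean of $\mu^{y_j}$, which gives the first claim. For the second, use $\bar F(y_j)=\ell_p(y_j)+O(1/T)$ and

$$\bar w_j(x)=\bar F(y_j)+\|x-z_j\|^2-\|y_j-z_j\|^2.\qquad∎$$

**Example 4.1.** On a line, place points of cost $0$ at $\pm1$ and points of cost $1/4+\delta$ at $\pm1/2$. At every data point, one of $\pm1$ dominates. Hence $X$ has two components that stay separate until level $(1-o(1))T$. In $\mathcal L$ they merge by level $(1/2+2\delta)T$. The factor 2 in Proposition 3.1 is therefore optimal for $X$.

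To exceed 2, we hide a ghost mode by surrounding the points that create it with heavier ones. Let $n=\lceil T\log T\rceil$. Concentration of measure and a union bound show that $\mathbb R^n$ contains any prescribed number $e^{O(T)}$ of unit vectors with pairwise inner products $o(1)$. All vectors $e_i,e_{il}$ below, with $i,l\ge1$, are distinct members of such a family.

**Definition 4.1.** Let $p,p'$ be orthogonal to $\mathbb R^n$, and let $\gamma,\eta,r>0$ satisfy

$$\|p-p'\|^2+(r-\gamma)^2<\eta^2<r^2-\gamma^2.\tag{6}$$

For $i\le\lceil e^{2\gamma^2T}\rceil$ and $l\le\lceil e^{2\eta^2T}\rceil$, the corresponding *decoy* has

- outer points $u_i=p'+re_i$, of cost $2\gamma^2$;
- inner points $v_{il}=p+\gamma e_i+\eta e_{il}$, of cost $2\gamma^2+2\eta^2$.

Each of the two layers has total mass bounded above and below.

**Lemma 4.2.** *Consider a fixed number of decoys with the same $\gamma,\eta,r$. At $u_i$ and at each $v_{il}$, the power of $u_i$ is less than $2\gamma^2+2\eta^2$, and all other points of the decoys together contribute exponentially less than $u_i$.*

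*Proof.* We omit $o(1)$ terms. At $v_{il}$, the power of $u_i$ is

$$2\gamma^2+\|p-p'\|^2+(r-\gamma)^2+\eta^2<2\gamma^2+2\eta^2.$$

The point $v_{il}$ itself has cost $2\gamma^2+2\eta^2$. The other points $v_{il'}$ have total mass $O(e^{-2\gamma^2T})$ and lie at squared distance $2\eta^2$. All remaining points have bounded total mass and, by (6), lie at squared distance at least $2\gamma^2+2\eta^2$.

At $u_i$, its own power is $2\gamma^2$. The points $v_{il}$ have total mass $O(e^{-2\gamma^2T})$ and lie at squared distance at least $\eta^2$. All remaining points lie at squared distance at least $r^2+\gamma^2>2\gamma^2$. ∎

### 4.2 A hole in the alpha complex

We fill a sphere of heavy points with a disk of hidden density. Fix $k$, choose $\vartheta\in(0,\pi/8)$ with $\tan2\vartheta=\theta=(k+1)/(k+2)$, and put

$$\gamma=\cos\vartheta,\qquad\eta=\sin\vartheta,\qquad r=\gamma+\eta-\delta .$$

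Then (6) holds with $p'=p$, and

$$2\gamma^2+\theta r^2\ge1+\cos2\vartheta+\theta(1+\sin2\vartheta)-3\delta=C_k-3\delta.\tag{7}$$

Work in $\mathbb R^{k+1}\oplus\mathbb R^n$, with projection $\pi$ onto the first summand. Let $D\subset\mathbb R^{k+1}$ be the ball of radius 11 about the origin. Choose a finite $\delta$-dense set $\Gamma\subset D$ such that $\Gamma\cap\partial D$ is $\delta$-dense in $\partial D$. Place a decoy with $p'=p$ at each $p\in\Gamma$. At each point of $\Gamma\cap\partial D$, also place an *anchor* of cost zero.

**Proposition 4.1.** *For large $T$, the map*

$$\tilde H_k(\mathcal L(2\delta^2T))\to\tilde H_k(\mathcal L((1+4\delta)^2T))$$

*is zero, while the map*

$$\tilde H_k(X(2\delta^2T))\to\tilde H_k(X((C_k-5\delta)T))$$

*is nonzero.*

*Proof.* Let $D'$ be the $2\delta$-neighborhood of $D$ in the ambient space. By Lemma 4.2 and (5), the decoys contribute $O(e^{-\gamma^2T})$ everywhere. The anchors contribute $O(e^{-4\delta^2T})$ outside $D'$. Each point of $D'$ is within $1+3\delta+o(1)$ of an entire inner layer. Hence

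$$\mathcal L(2\delta^2T)\subset D'\subset\mathcal L((1+4\delta)^2T).$$

Since $D'$ is convex, the first claim follows.

At an anchor, $\bar w\le\bar F+\epsilon/T=O(1/T)$. The Lipschitz bound then gives $\partial D\subset\{\bar w\le2\delta^2\}$. By the nerve theorem, it remains to show that $[\partial D]\ne0$ in the reduced homology of $U=\{\bar w<t\}$, where $t=C_k-4\delta$.

Give each landmark the label $p_j=\pi(y_j)\in\Gamma$, and call it *active* at $x$ if $\bar w_j(x)<t$. All costs are at most 2, so $\|y_j-z_j\|^2\le\bar F(y_j)<4$. Since $t<4$, an active landmark has $\|\pi(x)-p_j\|<4$.

Define $\chi:U\to\mathbb R^{k+1}$ by averaging the labels with weights proportional to $(t-\bar w_j)_+$. Then $\|\chi(x)-\pi(x)\|<4$.

Suppose that $\|\chi(x)\|\le1$. Every active label has norm less than 9, so the anchors contribute only $O(e^{-4T})$ at the corresponding reference point. By Lemmas 4.1 and 4.2, each active landmark satisfies

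$$\bar w_j(x)=2\gamma^2+\|x-u\|^2+o(1)$$

for an outer point $u$ of the decoy at its label. Distinct outer points have squared distance at least $2r^2-o(1)$. The mean squared distance from $x$ to any $k+2$ of them is at least their variance, which is at least $\theta r^2-o(1)$. By (7), at most $k+1$ distinct labels are active.

Inside the unit ball, the image of $\chi$ therefore lies in finitely many affine subspaces of dimension at most $k$. It misses some point $p_0$ of that ball. On $\partial D$, the straight-line homotopy from $\chi$ to the inclusion also avoids $p_0$. Thus $\chi_*[\partial D]$ generates $\tilde H_k(\mathbb R^{k+1}\setminus\{p_0\})$. ∎

### 4.3 Isolated vertices in the reweighted complex

For $Y$, we arrange two cells that reach into the hidden density, and surround them by cells whose vertices appear late. The parameters come from the equality cases of Lemmas 3.1 and 3.3:

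$$\beta^2=\frac{1+\sqrt2}3,\qquad b=\frac{\sqrt3-1}2\,\beta,\qquad\gamma^2=\frac{2+\sqrt2}4-b^2,$$
$$\eta^2=\frac{2-\sqrt2}4+\delta,\qquad r=\sqrt2\,\gamma .$$

Use orthogonal coordinates $\xi_0,\dots,\xi_n,\zeta,\chi_1,\dots,\chi_{2n+3}$, where $\xi_1,\dots,\xi_n$ are those of $\mathbb R^n$. Let $e_0$ and $e_*$ be the unit vectors for $\xi_0$ and $\zeta$.

Start with one decoy, with $p=be_0$ and $p'=\sqrt2\,be_0$. The left side of (6) is $\eta^2-\delta$ and the right side is $\gamma^2>0.7$, so (6) holds. Put $c=-\beta e_0$. Using $C_X=1+3\beta^2$ and $C_Y=1+\sqrt3\beta^2$, we obtain

$$\begin{aligned}
\|v_{il}\|^2&=1+\delta+o(1),&\qquad\|v_{il}-c\|^2&=C_Y+\delta+o(1),\\
\ell_{u_i}(0)&=C_Y+\beta^2,&\|u_i-c\|^2&>C_Y .
\end{aligned}\tag{8}$$

List as $\lambda_1,\dots,\lambda_{2n+3}$ the affine functions

$$\frac\delta{\sqrt{n+1}}\pm\xi_l\quad(0\le l\le n),\qquad\zeta-\frac\delta2,$$

beginning with $\lambda_1=\delta/\sqrt{n+1}+\xi_0$. Add the following data:

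1. A point $c_+=c+\delta e_*$ of cost $\omega=C_Y-\sqrt\delta$, whose power we denote by $\ell_+$.
2. For each $i$, two *guards*, with powers
$$\ell_++2\delta\chi_i+\delta^3\lambda_i,\qquad\ell_+-2\delta\chi_i+2\delta^3\lambda_i.\tag{9}$$
3. A *probe* at $\delta^{-2}e_*$, of cost $2\delta^{-4}$.

Completing the square in (9) shows that the guards have cost $\omega-\delta^2+O(\delta^3)$. Up to $O(\delta^3)$, they are displaced from $c_+$ by $\mp\delta$ along the $\chi_i$-axis. Finally, add the mirror images of these points under $\zeta\mapsto-\zeta$, writing $c_-$ and $\ell_-$ for those of $c_+$ and $\ell_+$.

**Proposition 4.2.** *For large $T$ and $K=Y$ or $W$, the map*

$$H_0(K((1+2\delta)T))\to H_0(K((C_Y-2\sqrt\delta)T))$$

*has rank at least two. For some $t_0=1+O(\delta)$, the map $H_0(\mathcal L((1+2\delta)T))\to H_0(\mathcal L(t_0T))$ has rank at most one.*

*Proof.* **The landmarks.** We check that a single point dominates at each data point.

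- At a point of the decoy, an outer point dominates by Lemma 4.2. The $O(n)$ added points do not interfere, since their costs exceed $2>2\gamma^2+2\eta^2$.
- Within $O(\delta)$ of $c$, the decoy contributes at most $e^{-T(C_Y-O(\delta))}$ by (8), which is negligible compared with $c_+$. The guards have equal costs up to $O(\delta^3)$, lower than those of $c_\pm$, and all these points are at least $\delta/2$ apart. So each guard dominates at itself.
- At $c_+$, only $\lambda_1=-\beta+o(1)$ is negative, so the second guard for $\lambda_1$ dominates. The point $c_-$ and its guards have powers at least $\omega+3\delta^2$ there.
- At the probe, $\ell_+\le\delta^{-4}-2/\delta+4$. The decoy and all mirrored points are at squared distance at least $\delta^{-4}$, and the probe's own weight is negligible. The powers (9) exceed $\ell_+$ by at least $\delta^4/\sqrt{n+1}$. Since $n\exp(-\delta^4T/\sqrt{n+1})=O(1/T)$, the point $c_+$ dominates.

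The mirrored cases are identical. Call the point dominating at $y_j$ the *type* of the landmark $j$.

If a point dominates at a data point $y$, every other power at $y$ is larger by at least $(\log T-O(1))/T$. Since $\bar w(y)\le\bar F(y)+\epsilon/T$, Lemma 4.1 forces a landmark of that type to be selected. Thus every guard occurs as a type. There is exactly one landmark $j_\pm$ of type $c_\pm$, coming from the corresponding probe. All other types are outer points.

**The cell of $j_+$.** Let $x\in V_{j_+}\cap\mathcal B$. Compare $\ell_+$ with the two powers in (9), using Lemma 4.1, and add the inequalities. This gives $\lambda_i(x)\ge-O(1/T)$ for every $i$. Hence

$$|\xi_l|\le\frac{2\delta}{\sqrt{n+1}}\quad(0\le l\le n),\qquad\zeta\ge\frac\delta3.\tag{10}$$

Any point satisfying (10) has $\|\xi\|\le2\delta$, so (8) gives

$$\ell_--\ell_+=4\delta\zeta\ge\delta^2,\qquad\ell_{u_i}-\ell_+=\sqrt\delta+O(\delta)+2\delta\zeta\ge\frac{\sqrt\delta}2.\tag{11}$$

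Within $\mathcal B$, the cell $V_{j_+}$ therefore meets only cells of guard type.

The point $\delta e_*$ belongs to $V_{j_+}$. Indeed, (11) holds there, and every guard, mirrored or not, has power at least $\ell_++\delta^4/\sqrt{n+1}$. It follows that $\|q_{j_+}-c_+\|\le\beta+o(1)$.

By (10), the $\xi_0$-coordinate alone accounts for $\beta-o(1)$ of this distance. Hence $q_{j_+}=\delta e_*+o(1)$. The inner layer now gives

$$\bar F(q_{j_+})\le1+\delta+\delta^2+o(1).$$

The same argument applies to $j_-$, so both vertices belong to $Y((1+2\delta)T)$.

**Isolation.** Put $t=C_Y-2\sqrt\delta$. If $j$ has guard type, then $y_j$ and $z_j$ are within $O(\delta)$ of $c$. Since $y_j\in V_j$, so is $q_j$. The estimate near $c$ above gives

$$\bar F(q_j)\ge\omega-2\delta^2>t,$$

so $j\notin W(tT)$.

If an edge $\sigma=\{j_\pm,j\}$ belonged to $W(tT)$, then $q_\sigma$ would lie within $\sqrt t<2$ of the data, and hence in $\mathcal B$. This forces $j$ to have guard type, a contradiction. So $j_+$ and $j_-$ are isolated in both $W(tT)$ and $Y(tT)$, which proves the first claim.

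**The superlevel set.** Fix $x\in\mathcal B$. Call one of the vectors $e_i,e_{il}$ *exceptional* if its inner product with $x$ exceeds $\delta$ in absolute value. Summing $M$ exceptional vectors with suitable signs gives

$$M^2\delta^2\le\|x\|^2\big(M+M^2o(1)\big),$$

so $M=O(1)$. The points involving an exceptional vector thus have total mass $O(e^{-2\gamma^2T})$, where $2\gamma^2>1.4$.

The other outer points lie at squared distance at least $r^2-O(\delta)>1.4$ from $x$, and the $O(n)$ added points have costs above 2. The other inner points have total mass bounded above and below, and satisfy

$$\|x-v_{il}\|^2=\|x-p\|^2+1-b^2+O(\delta).$$

Therefore $\mathcal L((1+2\delta)T)$ lies in a ball $\|x-p\|^2\le b^2+O(\delta)$, and this ball lies in $\mathcal L((1+O(\delta))T)$. The second claim follows. ∎

*Proof of Theorem B.* For part 1, choose $\delta$ with $C(1+4\delta)^2<C_k-5\delta$. For large $T$, Proposition 4.1 contradicts (2) with $\varphi(a)=Ca+C'$. For part 2, choose $\delta$ with $Ct_0<C_Y-2\sqrt\delta$ and use Proposition 4.2 in the same way. ∎

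**Remark 4.1.** Only the costs were used. Both failures therefore persist, with probability tending to one, for increasingly large independent samples from these discrete distributions at the same bandwidth.

## 5 Conclusions and future directions

When the data serve as the reference set, the additive guarantee of [5] becomes multiplicative. The optimal dimension-free factors are $2+\sqrt2$ for the alpha complex and $1+(1+\sqrt2)/\sqrt3$ after reweighting. We close with three questions.

- In a fixed degree $k$, the best factor for $X$ lies between $C_k$ and $C_X$. We have not determined it. Degree zero is of particular interest for persistence-based clustering [3].
- For $W$, we have the inclusions of Theorem A and the obstruction of Theorem B. Since $W$ can create simplices too early as well as too late, its exact guarantee should involve a pair of constants.
- Our examples are worst cases, with exponentially many points in the level $a$, and they do not show that any experiment in [5] is inaccurate. It would be useful to find geometric conditions on the data that restore an additive bound.
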